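\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Trm}{\mathtt{Trm}}
\newcommand{\op}{\mathit{op}}
\newcommand{\var}{\mathtt{var}}
\newcommand{\abs}{\mathtt{abs}}
\newcommand{\atm}{\mathbf{a}\,}
\newcommand{\idx}{\mathbf{i}\,}
\newcommand{\bnd}{\mathbf{b}\,}
\newcommand{\oprn}{\mathbf{o}\,}
\newcommand{\nil}{[\,]}
\newcommand{\wkn}{\mathbin{\smallsmile}}
\newcommand{\den}[1]{\llbracket#1\rrbracket}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\run}{run}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\ex}{ex}
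\DeclareMathOperator{\ports}{ports}
\DeclareMathOperator{\prof}{prof}

\title{Well-Scoped Locally Nameless Syntax for Ott\\
and Other Finite-State Binding Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pitts proved that well-scoped locally nameless terms adequately
represent syntax over an Aczel--Plotkin binding signature, and asked
what should replace them for the binding specifications of Ott. We
answer with an inductive family whose types record a finite state for
each de~Bruijn index. For every specification built from Ott's
auxiliary functions and bind clauses, under an occurrence-based
semantics that we state in full, we obtain a bijection with nameful
terms modulo $\alpha$-equivalence. At sorts without auxiliary
functions, it turns capture-avoiding substitution into a structural
recursion that does no renaming. We also determine the exact reach of
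the method among binding disciplines that resolve each name separately
and obey the variable convention. Over a finite grammar, such a
discipline has a finite presentation of our kind if and only if it is
compositional and its binding classes are definable in monadic
second-order logic. The proofs have not been machine-checked.

\medskip\noindent
\textbf{Keywords:} binding, locally nameless, well-scoped, Ott, tree
automata
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Anyone who formalizes a realistic programming language soon meets
binders that are more complicated than $\lambda$. A pattern binds an
unbounded number of names. An or-pattern, or a recursive function with
several clauses, binds one name at several places. A telescope binds
names in its own tail and also passes them on to an enclosing
construct. One would still like a datatype for such syntax in which
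equality is $\alpha$-equivalence, every value represents a term, and
substitution needs no renaming.

\citet{Pitts} shows that \emph{well-scoped locally nameless} terms have
these properties for any binding signature in the sense of Aczel and
Plotkin. Free names are atoms, bound names are de~Bruijn indices, and
the type of a term bounds its dangling indices. His Theorem~5.5 gives a
bijection with $\alpha$-equivalence classes of nameful terms, and his
Theorem~5.7 shows that it respects substitution. However, each argument
of an operator in a binding signature binds a fixed number of names,
whose scope is that argument alone. His Remark~6.4 asks which type of
nameless terms should be used for the much richer specifications of the
Ott tool \citep{Ott}.

Two difficulties arise. First, when several binding occurrences carry
the same name, the binding structure is no longer determined by the
shape of the term, and only some ways of grouping the occurrences come
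from a nameful term. Secondly, whether two binding occurrences must be
renamed together can depend on whether their name is \emph{used} in
some other subterm. Because of this, no representation that merely
specifies which indices are available at each use can cover all
specifications (Proposition~\ref{prop:lower}).

Our solution is to let the type of a term record, for each index in
scope, the state that a tree automaton reaches on the occurrences of
that index. An operator may introduce any number of indices, provided
that it accepts their states. We call the data for this a \emph{scoping
signature}. On the nameful side we work with \emph{binding disciplines}.
These are rules that group the occurrences of each name into binding
classes, independently of other names and subject to the variable
convention. A signature \emph{presents} a discipline if, roughly, its
automaton accepts exactly those classes. We prove the following.
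\begin{enumerate}
\item If a scoping signature presents a discipline, then its terms are
in bijection with nameful terms modulo $\alpha$-equivalence, and the
bijection respects substitution (Theorems~\ref{thm:bij}
and~\ref{thm:subst}). Binding signatures are a special case, in which
Pitts's datatype is recovered.

\item A discipline on a finite grammar is presented by a finite scoping
signature if and only if it is compositional and its classes are
definable in monadic second-order logic (Theorem~\ref{thm:char}).

\item Every Ott specification, with the semantics of
Definition~\ref{def:comp}, has an explicit scoping signature
(Theorem~\ref{thm:ott}). Its auxiliary functions and bind clauses are
unrestricted. There is a bijection at every sort, relative to a list of
the exported names if the sort has auxiliary functions. The
substitution theorem holds at the sorts that have none.
\end{enumerate}

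Sections~\ref{sec:meta} and~\ref{sec:atoms} fix conventions.
Section~\ref{sec:terms} defines the nameless terms and their
operations. Section~\ref{sec:adequacy} proves the first two results and
section~\ref{sec:ott} the third. Section~\ref{sec:examples} gives
examples and lists what is not covered.

\subsubsection*{Related work}

For the locally nameless method see \citet{Aydemir} and
\citet{Chargueraud}. The latter treats several advanced binding forms
individually, patterns among them. The Unbound library \citep{Unbound}
has generic combinators for patterns and telescopes, without intrinsic
scoping. \citet{KeuchelJeuring} give well-typed de~Bruijn terms for a
universe with sequential and recursive scoping, \citet{Knot} generate
de~Bruijn infrastructure from a specification language, and
\citet{Allais} give a universe for flat lexical scoping. In these three
de~Bruijn frameworks a variable occurrence may be any suitable index in
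scope, which is the situation of Proposition~\ref{prop:lower}.

Among nameful approaches the closest is that of \citet{UrbanKaliszyk},
who construct quotients by $\alpha$-equivalence for Ott-like
specifications. They impose restrictions, for example that a body
occurs in only one binding clause. They also have unordered binding
modes, which we do not treat. \citet{Blanchette} and
\citet{vanBruegge} construct quotient datatypes modularly from
functors, and \citet{Romeo} treat exported binders with shadowing. We
know of no earlier nameless datatype proved adequate for unrestricted
Ott bind clauses.

Several ingredients are borrowed. Defining $\alpha$-equivalence by
classes of occurrences, and distinguishing open from closed classes,
follows \citet{Ott}; see also \citet{Neron}. Variable usage is recorded
in the types of nameless terms by \citet{McBride}, and counting in
$\{0,1,\omega\}$ is familiar from quantitative type theory
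\citep{Atkey}. Tracking connectivity through a finite interface is a
standard automata-theoretic device \citep{Courcelle}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Metatheory}
\label{sec:meta}

We argue in ordinary mathematics; unlike Pitts's development, ours has
not been checked in a theorem prover. The terms form an indexed
inductive family, without quotients. The side conditions on its
constructors inspect the type indices of the arguments and never the
arguments themselves.

We use one external result \citep{ThatcherWright,Doner}. For a set of
finite trees over a finite ranked alphabet, the following are
equivalent: it is definable in monadic second-order logic (MSO); it is
recognized by a nondeterministic finite tree automaton; it is
recognized by a complete deterministic bottom-up finite tree automaton.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
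\section{Atoms, indices and shapes}
\label{sec:atoms}

Fix a set of \emph{kinds} of name and pairwise disjoint infinite sets
of \emph{atoms}, one for each kind. A \emph{scope} $\Gamma$ is a finite
list of kinds. Its \emph{indices} are the numbers $i<|\Gamma|$, and $i$
has kind $\Gamma_i$. In a concatenation $\Delta\Gamma$, the index $i$
of $\Gamma$ becomes $|\Delta|+i$.

A \emph{grammar} has a set of \emph{sorts} and a set of
\emph{operators} $\op:s_1,\ldots,s_m\to s$, where $m\geq0$. Some sorts
are \emph{leaf sorts}; each of these has a kind and is not the result
sort of any operator. The grammar is \emph{finite} if both sets are.

A \emph{shape} is a syntax tree with its names left blank. A leaf sort
has the single shape $\bullet$, and $\op(S_1,\ldots,S_m)$ is a shape of
sort $s$ if each $S_j$ is one of sort $s_j$. The occurrences of
$\bullet$ in a shape are its \emph{leaves}, ordered from left to right.
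The occurrences of operators are its \emph{nodes}. A set of leaves is
\emph{uniform} if its elements all have the same kind. When $X$ is a
set of leaves of $\op(S_1,\ldots,S_m)$, we write $X^j$ for the part of
it that lies in $S_j$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Well-scoped locally nameless terms}
\label{sec:terms}

\begin{definition}[\textbf{Scoping signature}]
\label{def:sig}
A \emph{scoping signature} $\Sigma$ is a grammar equipped with:
\begin{itemize}
\item a division of its leaf sorts into \emph{binder sorts} and
\emph{reference sorts};
\item for each sort $s$, a finite set $Q_s$ of \emph{states} containing
an element $0$, where $Q_s=\{0,1\}$ if $s$ is a leaf sort;
\item for each $\op:s_1,\ldots,s_m\to s$, a subset
$F_\op\subseteq\prod_jQ_{s_j}$ and a partial function
$\delta_\op:\prod_jQ_{s_j}\rightharpoonup Q_s$ with
$\delta_\op(0,\ldots,0)=0$.
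\end{itemize}
For a set $X$ of leaves of $S$, the state $\run_S(X)$ is partially
defined as follows. If $S=\bullet$, it is $0$ when $X$ is empty and $1$
otherwise. If $S=\op(S_1,\ldots,S_m)$, it is $\delta_\op$ applied to
\begin{equation}
\label{eq:tuple}
(\run_{S_1}(X^1),\ldots,\run_{S_m}(X^m)).
\end{equation}
We say that $X$ is \emph{accepted at} a node with subshape
$\op(S_1,\ldots,S_m)$ if $X$ is uniform, lies within that subshape, and
the tuple \eqref{eq:tuple} is defined and belongs to $F_\op$. We
require that in every shape:
\begin{itemize}
\item[(S1)] a set is accepted at no more than one node, called its
\emph{anchor};
\item[(S2)] every accepted set contains a leaf of binder sort;
\item[(S3)] the run is defined on every set of leaves of reference
sorts.
\end{itemize}
The signature is \emph{finite} if its grammar is.
\end{definition}

For the remainder of this section we fix a scoping signature.

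\begin{definition}[\textbf{Terms}]
\label{def:terms}
The inductive family $\Trm_s[\Gamma;w,\pi]$ is indexed by a sort $s$, a
scope $\Gamma$ and a \emph{usage} $(w,\pi)$. Here $w$ is a list of
distinct indices of $\Gamma$, and $\pi\in Q_s^{|\Gamma|}$. For a leaf
sort $s$, and atoms $x$ and indices $i$ of its kind, the constructors
are
\begin{align*}
\atm x&:\Trm_s[\Gamma;\nil,\vec0]&&\text{if $s$ is a reference sort,}\\
\idx i&:\Trm_s[\Gamma;\nil,e_i]&&\text{if $s$ is a reference sort,}\\
\bnd i&:\Trm_s[\Gamma;[i],e_i]&&\text{if $s$ is a binder sort,}
\end{align*}
where $e_i$ is $1$ at $i$ and $0$ elsewhere. For
$\op:s_1,\ldots,s_m\to s$ and a scope $\Delta$ of length $k$ there is a
constructor
\[
\frac{t_j:\Trm_{s_j}[\Delta\Gamma;w_j,\pi_j]\qquad(j=1,\ldots,m)}
     {\oprn\op\,\Delta\,[t_1,\ldots,t_m]:\Trm_s[\Gamma;w,\pi]}
\]
subject to three conditions. Let $u$ be the list $w_1\cdots w_m$ with
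only the first occurrence of each index retained.
\begin{itemize}
\item[(T1)] $(\pi_1(i),\ldots,\pi_m(i))\in F_\op$ for all $i<k$.
\item[(T2)] $\delta_\op(\pi_1(k+i),\ldots,\pi_m(k+i))$ is defined and
equals $\pi(i)$, for all $i<|\Gamma|$.
\item[(T3)] The entries of $u$ below $k$ are $0,1,\ldots,k-1$, in that
order. The list $w$ consists of the other entries, each decreased by
$k$.
\end{itemize}
We write $\Trm_s[\Gamma]$ for the sum over all usages, and $\Trm_s$
when $\Gamma$ is empty. The usage of a term is determined by its tree
of constructors, so equality in $\Trm_s[\Gamma]$ is equality of trees.
\end{definition}

Thus $\Delta$ lists the names that a node introduces, and both binding
and referring occurrences of those names are indices. Condition (T1)
checks that the occurrences of each new index can be bound together,
and (T3) fixes the numbering of the new indices.

\begin{example}[Binding signatures]
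\label{ex:ap}
Given a binding signature, take one kind, a binder sort $b$, a
reference sort $r$ and sorts $T_0,T_1,\ldots$. The operators are
$\var:r\to T_0$, operators $\abs:b,T_m\to T_{m+1}$, and
$\op:T_{m_1},\ldots,T_{m_k}\to T_0$ for each operator of arity
$[m_1,\ldots,m_k]$. All state sets are $\{0,1\}$. Each $\delta$ takes
the maximum of its arguments, except that $\delta_\abs(1,q)$ is
undefined. Put $F_\abs=\{(1,0),(1,1)\}$ and let every other $F_\op$ be
empty. An accepted set then consists of the first argument of an $\abs$
node and any set of leaves of sort $r$ in its second argument, and
(S1)--(S3) hold.

Conditions (T1)--(T3) say just that an $\abs$ node has $|\Delta|=1$ and
first argument $\bnd0$, and that other nodes have $\Delta=\nil$.
Erasing the $\abs$ and $\var$ nodes therefore identifies
$\Trm_{T_m}[\Gamma]$ with Pitts's type $\Trm[m+|\Gamma|]$.
\end{example}

It is useful to describe terms in a way that involves no index
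arithmetic.

\begin{definition}[\textbf{Diagrams}]
A \emph{diagram} of sort $s$ over $\Gamma$ consists of
\begin{itemize}
\item a shape $S$ of sort $s$ and a set $\CC$ of accepted sets of its
leaves;
\item for each $i<|\Gamma|$, a possibly empty set $X_i$ of leaves of
kind $\Gamma_i$ such that $\run_S(X_i)$ is defined;
\item a kind-preserving function $\nu$ from some set of leaves of
reference sorts to atoms.
\end{itemize}
The members of $\CC$, the sets $X_i$ and the domain of $\nu$ must be
pairwise disjoint and must cover the leaves. The usage of the diagram
has $\pi(i)=\run_S(X_i)$. Its list $w$ contains those $i$ for which
$X_i$ has a leaf of binder sort, ordered by the leftmost such leaves.
\end{definition}

\begin{lemma}
\label{lem:diag}
There is a bijection $D$ from $\Trm_s[\Gamma]$ to the diagrams of sort
$s$ over $\Gamma$ that preserves shape and usage.
\end{lemma}
\begin{proof}
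We use induction on the shape, for all $\Gamma$ at once. The shape
$\bullet$ has no accepted sets. Its leaf lies either in one $X_i$ or,
if it has reference sort, in the domain of $\nu$. These possibilities
correspond to the three leaf constructors, with the stated usages.

Let $t=\oprn\op\,\Delta\,[t_1,\ldots,t_m]$ and $k=|\Delta|$. For
$i<k+|\Gamma|$ let $Y_i$ be the union of the $i$th sets of the diagrams
$D(t_j)$. Define $D(t)$ as follows. Its set $\CC$ consists of
$Y_0,\ldots,Y_{k-1}$ and the members of the sets $\CC$ of the $D(t_j)$.
Its set $X_i$ is $Y_{k+i}$, and its $\nu$ is the union of those of the
$D(t_j)$.

By induction $\pi_j(i)=\run_{S_j}(Y_i^j)$. So (T1) holds exactly when
$Y_0,\ldots,Y_{k-1}$ are accepted at the root, and (T2) holds exactly
when each $\run_S(X_i)$ is defined and equals $\pi(i)$. The list $u$
orders those $Y_i$ that have a leaf of binder sort by their leftmost
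such leaves. Given (T1) and (S2), condition (T3) therefore holds
exactly when $Y_0,\ldots,Y_{k-1}$ are in this order and $w$ is the list
belonging to $D(t)$. Hence $D(t)$ is a diagram with the usage of $t$.

Conversely, take a diagram of shape $\op(S_1,\ldots,S_m)$. By (S1),
each member of $\CC$ is anchored either at the root or within one
$S_j$, and not both. In any preimage, $Y_0,\ldots,Y_{k-1}$ must be the
members anchored at the root, in the order just described. Then
$\Delta$ must list their kinds, and $Y_{k+i}$ must be $X_i$. This
determines each $D(t_j)$: it has the members of $\CC$ anchored within
$S_j$, the sets $Y_i^j$ and the restriction of $\nu$. These data do
form a diagram over $\Delta\Gamma$, since the tuple \eqref{eq:tuple} is
defined for each $Y_i$. By induction they come from unique terms $t_j$,
and the equivalences above give (T1)--(T3).
\end{proof}

The proof describes $D^{-1}$ explicitly. At each node, number the
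members of $\CC$ anchored there from $0$, by their leftmost leaves of
binder sort. A leaf in the $i$th member at a node $v$ receives the
index $d+i$, where $d$ counts the members anchored strictly below $v$
on the path to that leaf. A leaf in $X_i$ receives $d+i$, where $d$ now
counts along the whole path from the root.

\begin{definition}[\textbf{Weakening and substitution}]
\label{def:subst}
If $t:\Trm_s[\Gamma;w,\pi]$, then the same tree is a term
$t\wkn\Theta:\Trm_s[\Gamma\Theta;w,\pi\vec0]$. This follows by
induction from $\delta_\op(0,\ldots,0)=0$.

Suppose that for some kinds we have chosen a \emph{variable operator}
$\var$, whose only argument has a reference sort of that kind. A
\emph{substitution} $\tau$ maps each atom of such a kind to $\Trm_s$,
where $s$ is the result sort of its variable operator. On terms in
scope $\Gamma$ put
\begin{align*}
\tau*(\oprn\var\,\nil\,[\atm x])&=\tau(x)\wkn\Gamma\\
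\tau*(\oprn\op\,\Delta\,[t_1,\ldots,t_m])
 &=\oprn\op\,\Delta\,[\tau*t_1,\ldots,\tau*t_m]&&\text{at other nodes}\\
\tau*t&=t&&\text{at leaves.}
\end{align*}
(A node whose only argument is an atom has $\Delta=\nil$, by (T3).)
Both sides of the first equation have usage $(\nil,\vec0)$. So
$\tau*\_$ maps each type $\Trm_s[\Gamma;w,\pi]$ to itself, and the side
conditions carry over unchanged.
\end{definition}

\begin{lemma}
\label{lem:graft}
The diagram $D(\tau*t)$ is obtained from $D(t)$ as follows. Each
subshape $\var(\bullet)$ whose leaf has a $\nu$-value $x$ is replaced
by the shape of $\tau(x)$, and the $\CC$ and $\nu$ of that copy of
$D(\tau(x))$ are added. Everything else is unchanged.
\end{lemma}
\begin{proof}
Use induction on $t$. For the first equation, weakening changes a
diagram only by adding empty sets $X_i$. For the second, the sets $Y_i$
in the proof of Lemma~\ref{lem:diag} are unchanged by the induction
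hypothesis, and the other data are unions over the arguments.
\end{proof}

Let $\vec x$ be a list of distinct atoms with kinds $\Gamma$. The
\emph{abstraction} $\vec x.\,t$ of $t:\Trm_s$ replaces each leaf
$\atm x_i$ by $\idx(d+i)$, where $d$ is the total length of the scopes
$\Delta$ above that leaf. \emph{Concretion} at $\vec x$ is the reverse
replacement.

\begin{lemma}
Abstraction and concretion are mutually inverse bijections between
$\Trm_s$ and the set of terms in $\Trm_s[\Gamma]$ that have $w=\nil$
and contain no atom of $\vec x$.
\end{lemma}
\begin{proof}
By the description of $D^{-1}$, abstraction moves the leaves with
$\nu$-value $x_i$ into $X_i$. By (S3) the result is a diagram.
Concretion moves them back, which is possible exactly when no $X_i$ has
a leaf of binder sort, that is, when $w=\nil$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
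\section{Adequacy}
\label{sec:adequacy}

We now define nameful syntax, without reference to automata. Fix a
grammar $G$ in which some non-leaf sorts are designated
\emph{principal}. These are sorts such as expressions, which, unlike
patterns, offer no binders to their context. A shape is principal if
its sort is.

\begin{definition}[\textbf{Binding discipline}]
\label{def:disc}
A \emph{binding discipline} assigns to each principal shape $S$ and
each uniform set $X$ of its leaves a set $\Cl_S(X)$ of pairwise
disjoint nonempty subsets of $X$. Call a uniform set $C$ a \emph{class}
of $S$ if $\Cl_S(C)=\{C\}$. Call a leaf $\ell$ a \emph{binder} of $S$
if $\{\ell\}$ is a class, and a \emph{reference} otherwise. We require:
\begin{itemize}
\item[(H1)] every member of $\Cl_S(X)$ is a class and contains a
binder;
\item[(H2)] every binder in $X$ lies in a member of $\Cl_S(X)$.
\end{itemize}
\end{definition}

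Think of $X$ as all the occurrences of one name, and of $\Cl_S(X)$ as
the groups of them that are bound together. The first half of (H1) is
the variable convention: such a group remains bound together when it is
given a name of its own.

\begin{definition}[\textbf{Nameful terms and $\alpha$-equivalence}]
\label{def:alpha}
A \emph{nameful term} $M=(S,\nu)$ is a shape with a kind-preserving
function $\nu$ from all its leaves to atoms. For principal $S$ put
$\Cl(M)=\bigcup_x\Cl_S(\nu^{-1}(x))$. A leaf is \emph{bound} if it lies
in a member of $\Cl(M)$, and \emph{free} otherwise. We write $M\sim M'$
if $M$ and $M'$ have the same shape, $\Cl(M)=\Cl(M')$, and each free
leaf has the same name in both.
\end{definition}

\begin{definition}[\textbf{Presentation and translation}]
\label{def:present}
A scoping signature $\Sigma$ \emph{presents} the discipline if it comes
with an \emph{erasure} map from its sorts and operators to those of
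$G$, preserving argument and result sorts, leaf sorts, non-leaf sorts
and kinds, such that:
\begin{itemize}
\item[(P1)] each principal sort is the erasure of exactly one sort of
$\Sigma$, and erasure is a bijection between the shapes of these two
sorts;
\item[(P2)] under this bijection, the accepted sets of a principal
shape are its classes, and its leaves of binder sort are its binders.
\end{itemize}
We use (P1) to identify principal sorts and shapes with their
counterparts in $\Sigma$. By uniqueness, this identification commutes
with taking and replacing principal subshapes.

For $M=(S,\nu)$ of principal sort $s$, let $d(M)$ consist of $S$,
$\Cl(M)$ and the restriction of $\nu$ to the free leaves. By (H1), (H2)
and (P2) this is a diagram over the empty scope. The \emph{translation}
of $M$ is $\den M=D^{-1}(d(M)):\Trm_s$.
\end{definition}

Up to and including Theorem~\ref{thm:subst}, we assume that $\Sigma$
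presents the discipline.

\begin{lemma}
\label{lem:fresh}
Let $(S,\CC,\nu)$ be a diagram of principal sort over the empty scope.
Extend $\nu$ to all leaves by giving the members of $\CC$ distinct
atoms, of the right kinds and outside the range of $\nu$. The resulting
nameful term $M$ has $d(M)=(S,\CC,\nu)$.
\end{lemma}
\begin{proof}
The occurrences of a new atom form some $C\in\CC$, and $\Cl_S(C)=\{C\}$
by (P2). The occurrences of any other atom form a set $X$ of
references, again by (P2), so $\Cl_S(X)=\emptyset$ by (H1). Thus
$\Cl(M)=\CC$.
\end{proof}

\begin{theorem}
\label{thm:bij}
Let $\Sigma$ present a binding discipline and let $s$ be a principal
sort. Then nameful terms of sort $s$ satisfy
\[
M\sim M'\iff\den M=\den{M'},
\]
and every $t:\Trm_s$ is the translation of a nameful term.
\end{theorem}
\begin{proof}
By Definition~\ref{def:alpha}, $M\sim M'$ holds exactly when
$d(M)=d(M')$. By Lemma~\ref{lem:diag} this is equivalent to
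$\den M=\den{M'}$. For the last claim apply Lemma~\ref{lem:fresh} to
$D(t)$.
\end{proof}

For substitution, suppose that for some kinds we have chosen a unary
operator $\var$ of $G$, from a leaf sort of that kind to a principal
sort, such that the leaf of $\var(\bullet)$ is a reference. By (P1)
exactly one operator of $\Sigma$ erases to $\var$, and by (P2) its
argument has reference sort. We take these as the variable operators of
$\Sigma$.

\begin{definition}[\textbf{Capture-avoiding substitution}]
\label{def:instance}
Let $\sigma$ map each atom of such a kind to a nameful term of the
corresponding principal sort, and let $M$ have principal sort. A
\emph{$\sigma$-instance} $N$ of $M$ is formed as follows. Choose
$M'\sim M$. For each subterm $\var(x)$ of $M'$ whose leaf $r$ is free
in $M'$, choose $N_r\sim\sigma(x)$ and put it in place of that subterm.
The instance is \emph{capture-free} if
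\[
\Cl(N)=\Cl(M')\cup\textstyle\bigcup_r\Cl(N_r).
\]
\end{definition}

\begin{theorem}
\label{thm:subst}
Let $\Sigma$ present a binding discipline, and let $\sigma$ and $M$ be
as in Definition~\ref{def:instance}. Capture-free $\sigma$-instances of
$M$ exist and are all $\alpha$-equivalent. Writing $\sigma*M$ for any
of them, and $\den\sigma$ for $x\mapsto\den{\sigma(x)}$, we have
\[
\den{\sigma*M}=\den\sigma*\den M.
\]
\end{theorem}
\begin{proof}
Let $N$ be any instance. By Lemma~\ref{lem:graft}, the diagram
$D(\den\sigma*\den M)$ has the shape of $N$, its set $\CC$ is
$\Cl(M')\cup\bigcup_r\Cl(N_r)$, and it names the remaining leaves as
$N$ does. So $N$ is capture-free exactly when $d(N)$ is this diagram.
This proves the equation, and Theorem~\ref{thm:bij} then gives
uniqueness up to $\sim$.

For existence, use Lemma~\ref{lem:fresh} to choose $M'$ and the $N_r$
so that all members of $\CC$ have different names, none of which is
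free in $M'$ or in any $N_r$. The same lemma, applied to
$D(\den\sigma*\den M)$, shows that this diagram is $d(N)$.
\end{proof}

In Example~\ref{ex:ap}, make $T_0$ principal and let each reference be
bound by the nearest enclosing binder with its name. The classes are
then the accepted sets found there, and $\sim$ is ordinary
$\alpha$-equivalence, expressed in terms of occurrences. So the two
theorems specialize to those of \citet{Pitts}. We next determine how
much further they extend.

\begin{definition}
A discipline is \emph{compositional} if the following hold whenever $T$
is a principal subshape of a principal shape $S$.
\begin{itemize}
\item[(C1)] Every class of $T$ is a class of $S$, and every reference
of $T$ is a reference of $S$.
\item[(C2)] Whether a set of leaves outside $T$ is a class of $S$ is
unaffected by replacing $T$ with another shape of the same sort.
\end{itemize}
For finite $G$, regard a pair $(S,X)$ as a tree in which the leaves in
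$X$ are marked. The discipline is \emph{regular} if the set of pairs
$(S,C)$, with $C$ a class of the principal shape $S$, is MSO-definable.
\end{definition}

\begin{theorem}
\label{thm:char}
A binding discipline on a finite grammar is presented by a finite
scoping signature if and only if it is compositional and regular.
\end{theorem}
\begin{proof}
Suppose that a finite $\Sigma$ presents it. A set accepted in $T$ is
accepted in $S$, and leaves have the same $\Sigma$-sorts in both, so
(P2) gives (C1). For a set outside $T$, the run on $T$ is $0$ whatever
$T$ is, and this gives (C2). For regularity, a nondeterministic
automaton guesses the $\Sigma$-shape over $S$ and one of its nodes. It
checks that the marked leaves have one kind and lie below that node,
computes their run, and tests membership of $F_\op$ there.

Conversely, suppose that the discipline is compositional and regular.
Take a complete deterministic bottom-up automaton for the classes, with
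states $Z$, accepting states $Z_f$ and transitions $A_\op$.

\emph{Evaluation.} For each principal sort $s$ choose a shape of that
sort, and let $z_s$ be the state reached on it when no leaf is marked.
(If $s$ has no shapes, choose $z_s$ arbitrarily.) Define
$\val(S,X)\in Z$ by the same recursion as the automaton, except that
$\val(T,\emptyset)=z_s$ whenever $T$ has principal sort $s$. This
amounts to replacing the maximal unmarked principal subshapes by the
chosen ones. So by (C2), for principal $S$ and nonempty $X$,
\begin{equation}
\label{eq:val}
\val(S,X)\in Z_f\iff\text{$X$ is a class of $S$.}
\end{equation}

\emph{Sorts and operators.} The sorts of $\Sigma$ are the triples
$(s,z,K)$ with $z\in Z$ and $K\subseteq Z$, subject to two
restrictions. If $s$ is principal then $(z,K)=(z_s,Z_f)$. If $s$ is a
leaf sort then $z$ is the state of its unmarked leaf. An operator
$\op:s_1,\ldots,s_m\to s$ has one copy for each choice of sorts
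$(s_j,z_j,K_j)$ and $(s,z,K)$ such that
\begin{align*}
z&=A_\op(z_1,\ldots,z_m)&&\text{unless $s$ is principal,}\\
K_j&=\{y\mid A_\op(z_1,\ldots,z_{j-1},y,z_{j+1},\ldots,z_m)\in K\}
 &&\text{unless $s_j$ is principal.}
\end{align*}
These equations determine the second components from the leaves
upwards: at a subshape $T$ the value is $\val(T,\emptyset)$. They then
determine the third components from the root downwards. So each
principal shape has exactly one lifting to $\Sigma$, which is (P1).

Make a leaf sort $(s,z,K)$ a binder sort if the state of its marked
leaf is in $K$. Let $\ell$ be a leaf of a principal shape $S$, and $T$
the smallest principal subshape containing it. By the equation for
$K_j$, the truth of ``$\val(T',\{\ell\})$ belongs to the third
component at $T'$'' is the same for all subshapes $T'$ from $\ell$ up
to $T$. By \eqref{eq:val}, $\ell$ therefore has binder sort exactly
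when it is a binder of $T$. By (C1) this holds exactly when it is a
binder of $S$. This is the second half of (P2).

\emph{States.} At a non-leaf sort the states are $0$ and the pairs
$(y,f)\in Z\times\{0,1\}$. At a leaf sort we read the state $1$ as
$(y,0)$, where $y$ is the state of the marked leaf. Given a tuple
$\vec q$ of argument states, not all $0$, let $y(\vec q)$ be $A_\op$
applied to their first components, where a $0$ in position $j$ is read
as $z_j$. Call $\vec q$ \emph{old} if it has exactly one nonzero entry
and that entry has $f=1$. Put $\vec q$ in $F_\op$ if it is not old, the
result sort of $\op$ is principal, and $y(\vec q)\in Z_f$. Put
$\delta_\op(\vec q)=(y(\vec q),f)$, where $f=1$ exactly when $\vec q$
is old or in $F_\op$. The zero tuple is sent to $0$ and is not in
$F_\op$.

All runs are defined, so (S3) holds. For nonempty $X$, induction on $S$
shows that $\run_S(X)=(\val(S,X),f)$, where $f=1$ exactly when $X$ is
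accepted at some node of $S$. Here a set whose tuple lies in $F_\op$ is
automatically uniform, since by \eqref{eq:val} it is a class of the
subshape at that node. Above a node that accepts $X$ all its tuples are
old, which gives (S1). An accepted set is a class of a principal
subshape, so it contains a binder of that subshape by (H1). This gives
(S2).

Finally let $S$ be principal. Its accepted sets are classes of $S$ by
(C1). If $X$ is a class of $S$, then by \eqref{eq:val} its tuple at the
root is old or in $F_\op$, and in both cases $X$ is accepted. This
completes (P2).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ott specifications}
\label{sec:ott}

An Ott production can carry two forms of binding annotation
\citep{Ott}. One defines an \emph{auxiliary function}, which selects a
set of name occurrences from a term. The other is a clause
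``$\mathtt{bind}\ B\ \mathtt{in}\ t$''. In both, sets of occurrences
are written as unions of name arguments and of auxiliary functions
applied to other arguments. We call auxiliary functions \emph{ports}.

\begin{definition}[\textbf{Specification}]
An \emph{Ott specification} is a grammar with a finite set $P(s)$ of
\emph{ports} for each sort, where $P(s)=\{*\}$ for leaf sorts. For
$\op:s_1,\ldots,s_m\to s$ write $\In(\op)=\{(j,p)\mid p\in P(s_j)\}$.
Each operator has a set $\ex(p)\subseteq\In(\op)$ for every $p\in P(s)$.
It also has a finite set of \emph{clauses} $(B,j)$, with
$B\subseteq\In(\op)$ and $1\leq j\leq m$.

The set $E_S(p)$ of leaves \emph{exported} by $S$ at $p$ is defined by
recursion. The shape $\bullet$ exports its leaf. For
$S=\op(S_1,\ldots,S_m)$ put
\[
E(B)=\textstyle\bigcup_{(j,p)\in B}E_{S_j}(p),\qquad E_S(p)=E(\ex(p)).
\]
A leaf is \emph{declared} in $S$ if it lies in $E(B)$ for a clause
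$(B,j)$ of some node of $S$.
\end{definition}

There may be infinitely many operators, so a production with a list of
arguments can be treated as one operator for each length.

The next definition is our formulation of the occurrence-based
semantics of \citet{Ott}, taken one name at a time. All our statements
about Ott refer to this formulation.

\begin{definition}[\textbf{Components}]
\label{def:comp}
By recursion on $S$, we partition each set $X$ of its leaves into
\emph{components}, each of which is either \emph{linked} or
\emph{unlinked}. The \emph{ports} of a component are the $p$ for which
it meets $E_S(p)$. It is \emph{sealed} if it is linked and has no
ports.

In $\bullet$, a nonempty $X$ is one unlinked component. In
$\op(S_1,\ldots,S_m)$, start with the components of all the $X^j$. A
clause $(B,j)$ is \emph{active} if $X$ meets $E(B)$. An active clause
\emph{touches} the components that meet $E(B)$, and the unsealed
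components of $X^j$. On the touched components, take the equivalence
relation generated by being touched by a common clause. Merge each
equivalence class into one linked component, and keep the untouched
components as they are.

Let $\Cl_S(X)$ be the set of sealed components of $X$ in $S$. Define
$\Cl(M)$ and $\sim$ from this as in Definition~\ref{def:alpha}, now at
every sort.
\end{definition}

So a linked component that is still exported remains open to further
binding, and its name cannot yet be changed. It becomes renamable once
no auxiliary function selects any of its occurrences.

\begin{lemma}
\label{lem:comp}
Let $X$ be a set of leaves of $S$.
\begin{itemize}
\item[(a)] Every component formed in a subshape is contained in a
component in $S$. If it is sealed, it is itself a sealed component in
$S$.
\item[(b)] A component is linked if and only if it contains a leaf
declared in $S$.
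\item[(c)] If $Y$ is the union of some components of $X$, then these
are the components of $Y$, and the same ones are linked.
\end{itemize}
\end{lemma}
\begin{proof}
Each part is proved by induction on $S$ and is clear for $\bullet$.

(a) Components are only ever merged. A sealed component of $X^j$ meets
no set $E(B)$, so it is untouched and has no ports in $S$.

(b) An active clause touches a component that meets its $E(B)$. So each
component made by merging contains a declared leaf. An untouched
component meets $E(B)$ for no clause at the root, so the induction
hypothesis applies to it.

(c) By (a), each $Y^j$ is a union of components of $X^j$, and by
induction these are its components. A clause that is active for $Y$ is
active for $X$, and it touches the same components inside $Y$ in both
cases. Now suppose that a clause $(B,j)$ is active for $X$ and touches
a component inside $Y$. Everything it touches is merged with that
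component, and so lies in $Y$. In particular $Y$ meets $E(B)$, so the
clause is active for $Y$. Hence the same merges take place inside $Y$
in both computations.
\end{proof}

To obtain a signature we keep only a bounded amount of information
about the components. The \emph{label} of a component is $(R,\beta)$,
where $R$ is its set of ports and $\beta$ is $1$ if it is linked and
$0$ if not. So the sealed components are those with label
$\dagger=(\emptyset,1)$. A \emph{profile} of sort $s$ is a function
from $\mathcal P(P(s))\times\{0,1\}$ to $\{0,1,\omega\}$. Here
$\{0,1,\omega\}$ is the quotient of the semiring of natural numbers
that identifies all numbers above $1$. Let $\prof_S(X)$ count the
components of $X$ with each label, and let $\langle\lambda\rangle$ be
the profile that is $1$ at the label $\lambda$ and $0$ elsewhere.

Let $q_1,\ldots,q_m$ be profiles of the argument sorts of $\op$, all
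vanishing at $\dagger$. A \emph{piece} is a triple $(j,R,\beta)$ with
$q_j(R,\beta)\neq0$. It \emph{meets} $B\subseteq\In(\op)$ if
$(j,p)\in B$ for some $p\in R$. A clause $(B,j)$ is active if some
piece meets $B$. It then touches the pieces that meet $B$ and those
with first entry $j$. The \emph{blocks} are the classes of touched
pieces under the equivalence relation generated by being touched by a
common clause. For a set $W$ of pieces, let $\ports W$ be the set of
$p$ such that some piece in $W$ meets $\ex(p)$. Put
\[
h_\op(\vec q)=\sum_{\text{blocks }W}\langle\ports W,1\rangle
\;+\sum_{\text{untouched }c=(j,R,\beta)}
 q_j(R,\beta)\,\langle\ports\{c\},\beta\rangle.
\]

\begin{definition}[\textbf{The signature of a specification}]
\label{def:ottsig}
For an Ott specification $O$, the signature $\Sigma_O$ has sorts
$(s,L)$ with $L\subseteq P(s)$. A leaf sort $(s,L)$ is a binder sort if
$L\neq\emptyset$. For each $\op:s_1,\ldots,s_m\to s$ and each $L$ there
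is one operator $(s_1,L_1),\ldots,(s_m,L_m)\to(s,L)$. Here $p\in L_j$
if $(j,p)$ belongs to the set $B$ of some clause of $\op$, or to
$\ex(p')$ for some $p'\in L$.

The states of a non-leaf sort are the profiles vanishing at $\dagger$,
and $0$ is the zero profile. At a leaf sort, $1$ is read as
$\langle\{*\},0\rangle$. We put $\delta_\op(\vec q)=h_\op(\vec q)$ if
this vanishes at $\dagger$, and leave it undefined otherwise. Finally,
\[
F_\op=\{\vec q\mid h_\op(\vec q)=\langle\dagger\rangle\}.
\]
\end{definition}

\begin{lemma}
\label{lem:ottsig}
$\Sigma_O$ is a scoping signature. Each shape $S$ of sort $s$ has a
unique lifting to the sort $(s,L)$, and in it:
\begin{itemize}
\item[(a)] a leaf has binder sort if and only if it is declared in $S$
or exported at a port in $L$;
\item[(b)] $\run_S(X)$ is defined if and only if $X$ has no sealed
component, and it then equals $\prof_S(X)$;
\item[(c)] a uniform set $X$ is accepted if and only if
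$\Cl_S(X)=\{X\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The sets $L_j$ are determined from the root downwards. This gives the
unique lifting, and (a) follows by induction from their definition.

Let $S=\op(S_1,\ldots,S_m)$, and suppose that no $X^j$ has a sealed
component. We claim that
\begin{equation}
\label{eq:prof}
\prof_S(X)=h_\op(\prof_{S_1}(X^1),\ldots,\prof_{S_m}(X^m)).
\end{equation}
Send a component of $X^j$ with label $(R,\beta)$ to the piece
$(j,R,\beta)$. This map is onto the pieces, and a component meets
$E(B)$ exactly when its piece meets $B$. So the two notions of active
clause agree, and a clause touches a component exactly when it touches
its piece. In particular, all components over a touched piece are
merged with each other. Each block $W$ therefore yields exactly one
linked component, whose ports are $\ports W$. The components over an
untouched piece $c$ remain separate and have ports $\ports\{c\}$. This
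proves \eqref{eq:prof}.

Part (b) follows by induction. If some $X^j$ has a sealed component,
then so does $X$ by Lemma~\ref{lem:comp}(a), and the run is undefined.
Otherwise \eqref{eq:prof} applies.

For (c), suppose that $X$ is accepted at a node. By (b) and
\eqref{eq:prof} it is a single sealed component there, and hence also
in $S$. Conversely, suppose $\Cl_S(X)=\{X\}$. Take a minimal subshape
in which the part of $X$ has a sealed component; it is not $\bullet$.
By Lemma~\ref{lem:comp}(a) that component is $X$. By minimality, (b)
and \eqref{eq:prof}, $X$ is accepted at the root of that subshape.

An accepted set is nonempty, so any two nodes that accept it lie on one
path. Its run is undefined at the lower of them, and hence everywhere
above. This gives (S1). An accepted set is linked, so (S2) follows from
Lemma~\ref{lem:comp}(b) and part (a). The same two facts show that a
set of leaves of reference sorts has no linked component, so part (b)
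gives (S3).
\end{proof}

\begin{theorem}
\label{thm:ott}
Let $O$ be any Ott specification, and take its principal sorts to be
those without ports.
\begin{itemize}
\item[(i)] Definition~\ref{def:comp} gives a binding discipline, and
$\Sigma_O$ presents it. So Theorems~\ref{thm:bij} and~\ref{thm:subst}
hold for $O$.
\item[(ii)] An instance as in Definition~\ref{def:instance} is
capture-free whenever no name of a bound leaf of $M'$ is free in any
$N_r$.
\item[(iii)] Let $s$ be any sort, and $\vec x$ a list of distinct atoms
with kinds $\Gamma$. The nameful terms of sort $s$ whose exported
leaves all have names in $\vec x$, modulo $\sim$, are in bijection with
the terms of $\Trm_{(s,P(s))}[\Gamma]$ that contain no atom of $\vec x$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) In a principal shape every linked component is sealed. By
Lemma~\ref{lem:comp}(b), the binders are therefore the declared leaves,
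(H2) holds, and every sealed component contains a binder. By
Lemma~\ref{lem:comp}(c) every sealed component is a class, which
completes (H1). The only sort over a principal $s$ is $(s,\emptyset)$,
so Lemma~\ref{lem:ottsig} gives (P1) and (P2).

(ii) Fix an atom $x$ and consider its occurrences in the instance $N$.
By Lemma~\ref{lem:comp}(a), the members of the sets $\Cl(N_r)$ that are
named $x$ are sealed components of these occurrences. Remove them,
leaving a set $Y$. By Lemma~\ref{lem:comp}(c), it suffices to show that
the sealed components of $Y$ are the members of $\Cl(M')$ named $x$.

Suppose first that $x$ is free in some $N_r$. Then no member of
$\Cl(M')$ is named $x$. Each leaf of $Y$ is free in $M'$ or in one of
the inserted terms, so it is undeclared there. It remains undeclared in
$N$, because the inserted terms have no ports. Hence $Y$ has no sealed
components, by Lemma~\ref{lem:comp}(b).

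Otherwise $Y$ consists of the occurrences of $x$ in $M'$, apart from
those that were replaced. The replaced leaves are free, so they are
unlinked singleton components in $M'$. By Lemma~\ref{lem:comp}(c),
removing them does not change the sealed components. Finally, $Y$ has
the same components in the shapes of $M'$ and $N$, because these differ
only in subshapes that are disjoint from $Y$.

(iii) Given such a term $M$, form a diagram with $\CC=\Cl(M)$. Let
$X_i$ consist of the leaves named $x_i$ that lie in no member of $\CC$,
and let $\nu$ name the remaining leaves as $M$ does. By
Lemmas~\ref{lem:comp}(c) and~\ref{lem:ottsig}(b,c), the members of
$\CC$ are accepted and the run on each $X_i$ is defined. A remaining
leaf has a name outside $\vec x$, so its component has no ports. That
component is not sealed, so it is unlinked. The leaf is thus neither
declared nor exported, and it has reference sort. So we do have a
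diagram, and its $\nu$ avoids $\vec x$. By the definition of $\sim$,
two terms give the same diagram exactly when they are
$\alpha$-equivalent.

Conversely, take a diagram whose $\nu$ avoids $\vec x$. Name the leaves
of $X_i$ by $x_i$, and give the members of $\CC$ distinct atoms outside
$\vec x$ and the range of $\nu$. By Lemma~\ref{lem:ottsig}(b,c) and
(S3), the resulting term $M$ has $\Cl(M)=\CC$. An exported leaf lies in
no sealed component and has binder sort, so it lies in some $X_i$. Thus
$M$ is a term of the required form that gives this diagram. Now apply
Lemma~\ref{lem:diag}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}

The first three examples have a single kind $\kappa$. We write nodes
with $\Delta=\nil$ in concrete syntax.

\begin{example}[Or-patterns]
Consider the following specification, in which patterns have one port
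$b$.
\begin{align*}
e&::=x\mid e\,e'\mid\mathtt{let}\ p=e_1\ \mathtt{in}\ e_2
 &&\mathtt{bind}\ b(p)\ \mathtt{in}\ e_2\\
p&::=x&&b=x\\
 &\quad\mid(p,p')\mid p\ \mathtt{or}\ p'&&b=b(p)\cup b(p')
\end{align*}
The translation of
$\mathtt{let}\ (x,y)\ \mathtt{or}\ (y,x)=z\ \mathtt{in}\ x\,y$ is
\[
\oprn\mathtt{let}\,[\kappa,\kappa]\,
[\,(\bnd0,\bnd1)\ \mathtt{or}\ (\bnd1,\bnd0),\;\atm z,\;
(\idx0)\,(\idx1)\,].
\]
Both new indices have the states $\omega\langle\{b\},0\rangle$, $0$ and
$\langle\emptyset,0\rangle$ in the three arguments. The two pieces form
one block without ports, so (T1) holds. Exchanging $0$ and $1$
throughout would violate (T3). Replacing $\atm z$ by $\idx0$ would
leave an untouched piece and violate (T1). That replacement becomes
legal if we make the construct recursive by adding the clause
$\mathtt{bind}\ b(p)\ \mathtt{in}\ e_1$.
\end{example}

\begin{example}[Telescopes]
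Add the following productions.
\begin{align*}
d&::=\varepsilon&&b=\emptyset\\
 &\quad\mid(x:e)\,d&&b=x\cup b(d),\quad\mathtt{bind}\ x\ \mathtt{in}\ d\\
e&::=\Pi\,d.\,e&&\mathtt{bind}\ b(d)\ \mathtt{in}\ e
\end{align*}
Then $\Pi\,(x:z)(y:x)\varepsilon.\,y\,x$ translates to
\[
\oprn\Pi\,[\kappa,\kappa]\,
[\,(\bnd0:\atm z)(\bnd1:\idx0)\varepsilon,\;(\idx1)\,(\idx0)\,].
\]
In the telescope each index has the state $\langle\{b\},1\rangle$,
which says that its occurrences are already linked but are still
exported.
\end{example}

\begin{example}[Two clauses for one body]
\label{ex:two}
Take variables, application and a production $\mathtt{two}(x,y,e)$ with
the separate clauses $\mathtt{bind}\ x\ \mathtt{in}\ e$ and
$\mathtt{bind}\ y\ \mathtt{in}\ e$. This is a form of specification
that \citet{UrbanKaliszyk} exclude. For distinct $x,y,z$ we have
$\mathtt{two}(x,x,z)\sim\mathtt{two}(x,y,z)$. In $\mathtt{two}(x,x,x)$,
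on the other hand, the reference joins both binders into one class.
\end{example}

This example shows that the types must do more than bound the indices.
Call a representation \emph{scope-only} if its terms of each shape are
given by an annotation $a$, drawn from some set, together with an
independent choice at each reference $r$ of either an atom or an index
below some bound $n(a,r)$. Pitts's terms have this form, with one
annotation for each shape. In general an annotation can hold any
information about the binders, such as which of them coincide.

\begin{proposition}
\label{prop:lower}
The $\alpha$-equivalence classes of Example~\ref{ex:two} have no
shape-preserving bijection with the terms of a scope-only
representation under which a reference is free with name $x$ exactly
when it carries the atom $x$.
\end{proposition}
\begin{proof}
Consider the terms $\mathtt{two}(x,y,r_1\,r_2)$, where $r_1$ and $r_2$
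are variable occurrences, and fix an atom $z$. There is one equivalence
class in which both are free with name $z$. So this shape has exactly
one annotation $a$.

There are three equivalence classes in which $r_1$ is bound and $r_2$
is free with name $z$, since $r_1$ is joined to the first binder, the
second, or both. So $n(a,r_1)=3$, and likewise $n(a,r_2)=3$. The
representation then has nine terms of this shape without atoms. But
only five equivalence classes have both references bound: four in which
the binders have different names, and one in which they have the same
name.
\end{proof}

\begin{example}[Shadowing]
Theorem~\ref{thm:char} also covers rules under which repeated names
shadow each other instead of being merged. Over a finite grammar,
divide the leaves of each principal shape into declarations and uses.
Give each use $r$ a priority list $V(r)$ of the declarations of its
kind that are visible from it. Let $\Cl_S(X)$ have one member for each
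declaration $b\in X$. It consists of $b$ and the uses $r\in X$ for
which $b$ is the first entry of $V(r)$ that lies in $X$.

A class is then one declaration together with any set of uses from
which it is visible, so (H1) and (H2) hold. The discipline is regular
if being a declaration and being visible are MSO-definable. If it is
also compositional, it has a finite presentation. Sequential
$\mathtt{let}$ with repeated names is an instance, with expressions as
the principal sort. The order of the lists $V(r)$ need not be
definable: it affects the translation, but not the type of nameless
terms.
\end{example}

\begin{remark}[\textbf{Limitations}]
Our $\alpha$-equivalence preserves shapes, so it does not reorder
binders or discard vacuous ones. A discipline resolves each name
separately. This excludes module imports where the meaning of one name
depends on the resolution of another \citep{Neron}. We treat all terms
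generated by an Ott grammar, and do not impose side conditions such as
that the two branches of an or-pattern declare the same names. We also
do not substitute for variables of a sort that has ports, since the
inserted term could then export new binders into its context. Finally,
it remains to implement Definition~\ref{def:terms} in a theorem prover
and to see how convenient its usage indices are in a large development.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
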